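# Learning rates for the linear part of an overfitted partially linear support vector machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the partially linear support vector machine when the kernel penalty is so small that the nonlinear part fits the label noise. The hard-margin limit is included. The kernel is of Matérn type with smoothness $\nu$ on $[0,1]^d$, where $d>2\min(\nu,1)$. The data satisfy an index condition, which covers partially linear logistic models with Gaussian design and any bounded nonlinear effect. Suppose that $d>4\min(\nu,1)$ and that $s\log p/n$ is small. For every kernel penalty $\mu_n\le cn^{-1-2\nu/d}$ and a suitable Lasso penalty, we show that the linear part still estimates the true $s$-sparse direction at the rate $\sqrt{s\log p/n}$. For fixed $p$, Gaussian residual covariates and no Lasso penalty, we determine the exact error exponent for polynomially smaller $\mu_n$. It shows that the threshold $4\min(\nu,1)$ cannot be lowered. For example, with a hard margin and $\nu\ge1$, the error is $n^{-1/3+o_p(1)}$ for $d=3$ and of order $n^{-1/2}$ for $d\ge5$. The main tool is a moment bound for the dual coefficients.

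## 1 Introduction

The support vector machine (SVM) began as a rule that separates the training data with maximal margin (Vapnik, 1995). With noisy labels, most of its theory concerns a different regime, in which a penalty stops the machine from separating the data.

Let $(Y_i,Z_i,T_i)$, $i=1,\dots,n$, be independent copies of $(Y,Z,T)\in\{-1,1\}\times\mathbb R^p\times[0,1]^d$, and write $X=(Z,T)$. Let $\mathcal H_K$ be a reproducing kernel Hilbert space (RKHS) on $[0,1]^d$. Xia, Hou and Lv (2020) fit $f(X)=\beta'Z+g(T)$ by solving
$$
\min_{\beta\in\mathbb R^p,\ g\in\mathcal H_K}\ \mathcal R_n(f)+\lambda_n\|\beta\|_1+\mu_n\|g\|_K^2,
\qquad \mathcal R_n(f)=\frac1n\sum_{i=1}^n\big(1-Y_if(X_i)\big)_+ . \tag{1.1}
$$
The coefficient $\hat\beta$ is the part to be interpreted, and $\hat g$ adjusts for $T$. For a Sobolev space of order $\sigma$, they take $\mu_n$ of order at least $n^{-2\sigma/(2\sigma+d)}$. Under a quadratic Bernstein condition, they state the rate $\sqrt{s\log p/n}+n^{-\sigma/(2\sigma+d)}$ for an $s$-sparse population coefficient.

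We ask whether the linear part needs this regularization. If $\mu_n$ is negligible, then $g$ alone can fit every label, and the hinge loss can be made zero for every $\beta$. The machine then chooses $\beta$ mainly to lower the cost of memorizing the data. Does this $\hat\beta$ still point in the right direction, and how accurately?

Earlier work treats several neighbouring problems. For partially linear least squares, Müller and van de Geer (2015) and Yu, Levine and Cheng (2019) obtain sparse parametric rates with a smooth, properly regularized nonlinear part. For the purely linear SVM, Peng, Wang and Wu (2016) and Dedieu (2019) obtain sparse rates under curvature conditions on the population risk. Chang, Park and Yan (2026) study consistency of the linear SVM slope up to scale, under the linearity condition of Li and Duan (1989).

In fixed dimension, interpolation with Laplace and other Sobolev norms is known to harm prediction (Rakhlin and Zhai, 2019; Buchholz, 2022; Karhadkar et al., 2026). Haas et al. (2023) avoid this by letting the kernel change with $n$. Closest to our question, Shen et al. (2023) and Yang and Shen (2024) study the unpenalized coefficients of a least squares interpolator in a linear model, using closed formulas. The SVM has no such formula, because its support vectors depend on the data. We know of no earlier rate for the linear part of (1.1) in the overfitted regime.

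Our answer is governed by the ratio
$$
a=\frac{d}{2\bar\nu},\qquad \bar\nu=\min(\nu,1),\qquad \nu=\sigma-\frac d2 .
$$
We assume $a>1$, $\mu_n\le cn^{-1-2\nu/d}$, and the index conditions of Section 2. If $a>2$, the suitably tuned estimator recovers the direction at the rate $\sqrt{s\log p/n}$. There is no nonparametric term, and the nonlinear effect need not be smooth. If $1<a<2$, close pairs of observations with opposite labels receive large dual coefficients and slow the estimator down. For fixed $p$, Gaussian residual covariates and $\lambda_n=0$, we find the exact exponent of this loss. In particular, a larger nonparametric dimension $d$ helps.

Section 2 states the conditions and results, Section 3 contains the proofs, and Section 4 lists what remains open.

**Notations.** The letters $c,C$ denote positive constants that may change between occurrences. We write $x\simeq y$ if $cy\le x\le Cy$. The vector $u_S$ is the restriction of $u$ to the index set $S$. For a set $Q\subset[0,1]^d$, $|Q|$ is its volume.

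## 2 Conditions and Main Theorems

The first condition describes the kernel.

**Assumption A.** $\mathcal H_K$ is the Sobolev space $H^\sigma([0,1]^d)$ with an equivalent norm, where $\sigma=\nu+d/2$, $\nu>0$ and $a>1$.

The Matérn kernel of smoothness $\nu$ has this RKHS, and $\nu=1/2$ gives the Laplace kernel. When $d\ge3$, the requirement $a>1$ holds for every $\nu$.

The target is a unit vector $\beta_0\in\mathbb R^p$, $p\ge2$, with support $S$ of size $s$. Put $V=\beta_0'Z$, and let $C_0$ be a constant.

**Assumption B.** (i) The density of $(T,Y)$ on $[0,1]^d\times\{-1,1\}$ lies between $1/C_0$ and $C_0$.

(ii) Given $(T,Y)$, the index $V$ has second moment at most $C_0$. It has a conditional density that is at most $C_0$ everywhere and at least $1/C_0$ on $[-2,2]$.

(iii) There is $m_0$ with $\|m_0\|_K\le C_0$ such that $Y\{\mathbb E[V\mid T,Y]-m_0(T)\}\ge1/C_0$.

Part (ii) makes the two classes overlap along the index, and part (iii) makes the index informative.

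**Assumption C.** We have $Z=V\theta+m(T)+\xi$, where $\theta'\beta_0=1$, $\|\theta\|_2\le C_0$ and $\max_{1\le j\le p}\|m_j\|_K\le C_0$. Conditionally on $(T,Y,V)$,
$$
\mathbb E\,e^{u'\xi}\le e^{C_0\|u\|_2^2}\ \text{ for all }u,\qquad
\operatorname{Var}(u'\xi)\ge\|u\|_2^2/C_0\ \text{ whenever }\theta'u=0 .
$$

The first inequality implies that $\xi$ is conditionally centered. Thus Assumption C is a partially linear form of the Li–Duan condition.

As an example, let $Z\mid T\sim N(M(T),\Sigma)$, where the norms $\|M_j\|_K$ are bounded and the eigenvalues of $\Sigma$ are bounded above and below. Let
$$
\mathbb P(Y=1\mid Z,T)=\big(1+e^{-b_0\beta_0'Z-g_0(T)}\big)^{-1}, \tag{2.1}
$$
with $b_0>0$ fixed and $g_0$ any bounded measurable function. Assumptions B and C hold with $\theta=\Sigma\beta_0/(\beta_0'\Sigma\beta_0)$, $m_0=\beta_0'M$ and $m=M-\theta m_0$. Indeed, $\xi$ is Gaussian and independent of $(T,Y,V)$. Also, given $T$, the covariance of $V$ with the probability (2.1) is positive and bounded away from zero, which gives B(iii).

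We measure the amount of overfitting by
$$
\Lambda=\frac{1}{2\mu_n\,n^{1+2\nu/d}},\qquad\text{and put}\qquad \lambda=\Lambda\lambda_n .
$$
Here $n^{-1-2\nu/d}$ is the order of the $n$th eigenvalue of $K$. After multiplication by $n\Lambda$, the objective in (1.1) becomes
$$
\tfrac12n^{-2\nu/d}\|g\|_K^2+\Lambda\sum_{i=1}^n\big(1-Y_if(X_i)\big)_++n\lambda\|\beta\|_1 . \tag{2.2}
$$
We allow $\Lambda=\infty$, with $\infty\cdot0=0$. This is the hard-margin SVM. In all cases the problem reduces almost surely to a feasible convex quadratic program that is bounded below, so a minimizer exists. The results hold for every minimizer.

Define $\operatorname{err}(\hat\beta)=\big\|\hat\beta/\|\hat\beta\|_2-\beta_0\big\|_2$, with $\operatorname{err}(0)=1$.

**Theorem 1.** *Let Assumptions A, B and C hold. Fix $\varepsilon\in(0,1)$ and $q\in(1,2]$ with $q<a$, and put*
$$
\delta_n=n^{-1/2}\min(\Lambda,n^{1/q})^{1-q/2}.
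$$
*There are $c,C>0$, depending only on $\varepsilon,q,K$ and $C_0$, such that the following holds for $n\ge C$ and $\Lambda\in[C,\infty]$.*

*(i) If $C\delta_n\sqrt{\log p}\le\lambda\le c/\sqrt s$, then with probability at least $1-\varepsilon$ there is $\tilde b\in[c,C]$ such that*
$$
\|\hat\beta-\tilde b\beta_0\|_2+\operatorname{err}(\hat\beta)\le C\sqrt s\,\lambda,\qquad \mathcal R_n(\hat f)\le C/\Lambda .
$$

*(ii) If $\lambda=0$ and $\sqrt p\,\delta_n\le c$, the same conclusion holds with $\sqrt p\,\delta_n$ in place of $\sqrt s\,\lambda$.*

In model (2.1), the hinge risk of every classifier is bounded away from zero. The bound on $\mathcal R_n(\hat f)$ therefore shows that, for large $\Lambda$, the gap between training and population risk does not vanish. No Bernstein condition is assumed, and the population hinge risk need not have a minimizer.

Taking $q=2$ gives the following.

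**Corollary 1.** *In the setting of Theorem 1, let $d>4\min(\nu,1)$. Take $\lambda=C\sqrt{\log p/n}$, and let $s\log p/n$ be sufficiently small. For each $\Lambda\in[C,\infty]$, with probability at least $1-\varepsilon$,*
$$
\operatorname{err}(\hat\beta)\le C^2\sqrt{s\log p/n}.
$$

For $2\le s\le\sqrt p$, this is the usual minimax order for a sparse direction in logistic regression, that is, in (2.1) with $g_0=0$ known. The corollary covers every Matérn kernel when $d\ge5$, and the Laplace kernel when $d\ge3$.

The next theorem shows that the loss for $a<2$ is real.

**Theorem 2.** *Fix $p\ge2$ and a distribution satisfying Assumptions A, B and C, with $\xi$ Gaussian given $(T,Y,V)$. Let $\lambda=0$ and $\mu_n=n^{-1-2\nu/d-\tau}$, where $\tau\in(0,\infty]$ and $\tau=\infty$ means the hard margin. Then*
$$
\operatorname{err}(\hat\beta)=n^{-\kappa+o_p(1)},\qquad
\kappa=\frac12-\frac{(2-a)_+}{2}\min\Big(\tau,\frac1a\Big).
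$$
*If $a>2$, then both $\sqrt n\operatorname{err}(\hat\beta)$ and its reciprocal are bounded in probability.*

**Corollary 2.** *In the setting of Theorem 2, the hard-margin SVM has $\kappa=\min\{1/2,\ 1-2\min(\nu,1)/d\}$.*

For the common kernels, the hard-margin errors have the following orders.

| Kernel | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| Laplace | $n^{-1/2+o_p(1)}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Matérn, $\nu\ge1$ | not covered | $n^{-1/3+o_p(1)}$ | $n^{-1/2+o_p(1)}$ | $n^{-1/2}$ |

In the rates of Xia, Hou and Lv (2020), the kernel enters through its eigenvalue decay. Here the decay does not determine the rate. The cases $(d,\nu)=(3,1)$ and $(6,2)$ both have $j$th eigenvalue of order $j^{-5/3}$, yet their exponents are $1/3$ and $1/2$.

## 3 Proofs

We compare $\hat\beta$ with an oracle SVM restricted to the line $\mathbb R\beta_0$. The gradient at the oracle is controlled by the Euclidean norm of its dual coefficients. Curvature comes from the many observations that lie exactly on its margin. Both facts rest on Lemma 3, which is proved in Section 3.2. Lemmas 1 and 2 are proved in Section 3.4.

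### 3.1 Proof for Theorem 1

Put $h=n^{-1/d}$ and $\|g\|_n=h^\nu\|g\|_K$. Let $K_i$ represent evaluation at $T_i$ for this norm, so that $\langle g,K_i\rangle_n=g(T_i)$.

A *cube* is a dyadic subcube of $[0,1]^d$, and a *grid* is the family of all cubes of one side length. Let $\mathcal P$ be the polynomials of degree at most $\lfloor\sigma\rfloor$, and put
$$
e_Q(g)=\min_{P\in\mathcal P}\sup_Q|g-P| .
$$

**Lemma 1.** *Let $g\in\mathcal H_K$, and let $Q$ range over a grid of side $\ell h$.*

*(a) $\sum_Qe_Q(g)^2\le C\ell^{2\nu}\|g\|_n^2$.*

*(b) There is a power of two $k_0$, depending only on $d$ and $\nu$, with the following property. If each of the $k_0^d$ equal subcubes of $Q$ contains a point where $|g|\le z$, then $\sup_Q|g|\le2z+3e_Q(g)$.*

*(c) Let $t,t'\in Q$ and $r=|t-t'|/(\ell h)$, and fix $0<\gamma<\bar\nu$. Then*
$$
|g(t)-g(t')|\le2e_Q(g)+Cr\sup_Q|g|,\qquad
|g(t)-g(t')|\le Cr^\gamma\Big(\sup_Q|g|+\ell^\nu\|g\|_n\Big).
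$$

Let $\eta\in(0,1]$ be a small constant, chosen in Section 3.2. Call $i\ne j$ *neighbours*, written $i\sim j$, if $|T_i-T_j|<\eta h$.

**Lemma 2.** *There is $C_1\ge1$, independent of $\eta$, such that the weights*
$$
w_i=\prod_{j\sim i}W(T_i-T_j),\qquad W(x)=C_1(\eta h/|x|)^{2\bar\nu},
$$
*have the following properties.*

*(a) For every $y\in\mathbb R^n$ there is $g$ with $g(T_i)=y_i$ for all $i$ and $\|g\|_n^2\le C\sum_iw_iy_i^2$.*

*(b) For every $x\in\mathbb R^n$, $\sum_ix_i^2/w_i\le C\|\sum_ix_iK_i\|_n^2$.*

*(c) For $1\le q<a$, $\mathbb E\,w_i^q\le C$.*

**The profiled objective.** Write $\zeta_i=(1-Y_if(X_i))_+$ for the slacks. The standard SVM duality gives
$$
J(\beta):=\min_g\Big\{\tfrac12\|g\|_n^2+\Lambda\sum_i\zeta_i\Big\}
=\max_{0\le\alpha_i\le\Lambda}\Big\{\sum_i\alpha_i(1-Y_iZ_i'\beta)-\tfrac12\Big\|\sum_i\alpha_iY_iK_i\Big\|_n^2\Big\}. \tag{3.1}
$$
Both optimizers are unique, and $g=\sum_i\alpha_iY_iK_i$. Moreover, $\alpha_i=0$ if $Y_if(X_i)>1$, and $\alpha_i=\Lambda$ if $Y_if(X_i)<1$.

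Put $G(\beta)=\sum_i\alpha_iY_iZ_i$. For every $\Delta\in\mathbb R^p$,
$$
0\le J(\beta+\Delta)-J(\beta)+G(\beta)'\Delta\le C\sum_iw_i(Z_i'\Delta)^2. \tag{3.2}
$$
For the left inequality, keep $\alpha$ fixed in the dual. For the right one, add to $g$ the interpolant of the values $-Z_i'\Delta$ from Lemma 2(a), which leaves all slacks unchanged. Thus $J$ is convex with gradient $-G$.

Interpolating the labels, and using $\alpha_i(1-Y_if(X_i))=\Lambda\zeta_i$, we obtain respectively
$$
J(0)\le C\sum_iw_i,\qquad \sum_i\alpha_i\ge J(\beta)+G(\beta)'\beta. \tag{3.3}
$$

**Good cubes.** The *cells* of a cube $Q$ are the $4k_0^d$ sets
$$
\{T\in Q',\ Y=y,\ \pm V\in[1,2]\},
$$
where $Q'$ is one of the subcubes in Lemma 1(b). By Assumption B, each cell has probability at least $4c_0|Q|$ for a constant $c_0$. Call $Q$ *good* if each of its cells contains at least $c_0n|Q|$ observations, and *bad* otherwise. By Chernoff's bound, $Q$ is bad with probability at most $Ce^{-cn|Q|}$.

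Let $f=bV+g(T)$ and let $Q$ be good. Take the smallest slack in each cell, and let $\zeta_Q$ be the largest of these minima. Every subcube then contains a point with $g\ge1+|b|-\zeta_Q$ and a point with $g\le-1-|b|+\zeta_Q$. By continuity it contains a point with $|g|\le\zeta_Q$. Lemma 1(b) gives
$$
\max\Big\{1+|b|,\ \sup_Q|g|\Big\}\le3e_Q(g)+3\zeta_Q. \tag{3.4}
$$

**The oracle.** Given $B>0$ and $\pi\ge0$, let $\tilde b$ be the smallest minimizer of $J(b\beta_0)+\pi|b|$ over $|b|\le B$. Put $\tilde\beta=\tilde b\beta_0$, and let $\tilde g,\tilde\alpha$ solve (3.1) at $\tilde\beta$. These objects depend only on $(T_i,Y_i,V_i)_{i\le n}$. Since $J(\tilde\beta)\le J(0)$, (3.3) and Lemma 2(c) give
$$
\mathbb E\Big[\|\tilde g\|_n^2+\Lambda\sum_i\zeta_i\Big]\le Cn. \tag{3.5}
$$

**Lemma 3.** *Let Assumptions A and B(i)–(ii) hold, and let $q\in(1,2]$ with $q<a$. Then*
$$
\mathbb E\sum_{i=1}^n\tilde\alpha_i^{\,q}\le Cn,
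$$
*where $C$ depends only on $q,B,K,C_0$, and not on $n$, $\Lambda$ or $\pi$.*

We now prove Theorem 1, taking $\pi=n\lambda\|\beta_0\|_1\le n\lambda\sqrt s$. We intersect finitely many events. Each has probability as close to one as required, once the constants are adjusted to $\varepsilon$ and $n$ is large. We call such events *likely*.

**Step 1: the oracle slope is of order one.** By Markov's inequality, it is likely that
$$
\sum_iw_i(1+V_i^2)+\sum_iw_i^q\le Cn.
$$
Hence $J(\hat\beta)\le J(0)\le Cn$, which proves $\mathcal R_n(\hat f)\le C/\Lambda$.

In a grid whose side is a large bounded multiple of $h$, it is likely that at least half of the cubes are good. On each of them, (3.4) gives $e_Q(g)^2+\zeta_Q\ge(1+|b|)/36$. Summing, and using Lemma 1(a) and $\Lambda\ge1$, we get
$$
J(b\beta_0)\ge cn(1+|b|)\qquad\text{for all }b\in\mathbb R. \tag{3.6}
$$
We can therefore fix a constant $B$ so large that the constraint $|b|\le B$ is inactive on these events.

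The solution $(g^0,\alpha^0)$ at $\beta=0$ depends only on $(T_i,Y_i)_{i\le n}$. By (3.3) and (3.6), it is likely that $\sum_i\alpha_i^0\ge cn$. Condition on $(T_i,Y_i)_{i\le n}$. By Assumption B(iii), the mean of $G(0)'\beta_0=\sum_i\alpha_i^0Y_iV_i$ is at least
$$
C_0^{-1}\sum_i\alpha_i^0+\langle g^0,m_0\rangle_n\ge cn-C\sqrt n .
$$
By Lemma 2(b), its variance is at most $C\max_iw_i\,\|g^0\|_n^2\le Cn^{1+1/q}=o(n^2)$. So $G(0)'\beta_0\ge cn$ is likely.

By (3.2), the derivative of $b\mapsto J(b\beta_0)$ is $Cn$-Lipschitz. If $\lambda\sqrt s$ is small enough, it follows that $\tilde b\ge c$. Stationarity, (3.3) and (3.6) now give
$$
c\le\tilde b\le C,\qquad G(\tilde\beta)'\beta_0=\pi,\qquad \sum_i\tilde\alpha_i\ge cn. \tag{3.7}
$$
By Lemma 3, it is also likely that
$$
\sum_i\tilde\alpha_i^{\,q}\le Cn,\qquad\text{and hence}\qquad
\|\tilde\alpha\|_2^2\le Cn\|\tilde\alpha\|_\infty^{2-q}\le Cn^2\delta_n^2 . \tag{3.8}
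$$

**Step 2: contrasts on the margin.** By (3.7), (3.8) and Hölder's inequality, at least $cn$ coefficients exceed some constant $c_1\in(0,1/2]$. At most $Cn\Lambda^{-q}$ exceed $\Lambda/2$. So, for $\Lambda$ large, the set
$$
I=\{i:\ c_1\le\tilde\alpha_i\le\Lambda/2\}
$$
has at least $c_2n$ elements. All of them have oracle margin exactly one.

Put $N_0=\dim\mathcal P+1$. Take a grid of side $\simeq h$ with at most $c_2n/(2N_0)$ cubes. The cubes that contain at least $N_0$ points of $I$ together contain at least $c_2n/2$ points. It is likely that the squared sample counts of all the cubes sum to at most $Cn$. By Cauchy–Schwarz, there are then at least $c_3n$ such cubes.

We now use contrasts that remove polynomials, as in difference-based regression (Yatchew, 1997). To each set of $N_0$ observations in a common cube, attach a unit vector $(x_i)$ such that $\sum x_iP(T_i)=0$ for all $P\in\mathcal P$. Choose it as a function of their locations only.

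Given all the $(T_i,Y_i)$, the sum $\sum x_iV_i$ has density at most $C_0\sqrt{N_0}$. The expected number of these sets is at most $Cn$. So the expected number with $|\sum x_iV_i|<c_4$ is at most $Cc_4n$. For small $c_4$, it is likely that this number is below $c_3n/2$.

We can thus select at least $c_3n/2$ sets $I_k\subset I$, lying in distinct cubes, such that
$$
|\bar V_k|\ge c_4,\qquad \bar V_k=\sum_{i\in I_k}x_iV_i .
$$
The selection depends only on $(T_i,Y_i,V_i)_{i\le n}$. Define $\bar Z_k$, $\bar\xi_k$ and $\bar m_k$ by the same contrasts. Lemma 1(a) gives
$$
\sum_k\Big(\sum_{i\in I_k}x_ig(T_i)\Big)^2\le C\|g\|_n^2\qquad\text{for all }g\in\mathcal H_K. \tag{3.9}
$$
By duality, $g_t=\sum_kt_k\sum_{i\in I_k}x_iK_i$ satisfies $\|g_t\|_n^2\le C\sum_kt_k^2$.

For $|t_k|\le c_1$, replace $\tilde\alpha_i$ by $\tilde\alpha_i+Y_it_kx_i$ on each $I_k$. The new vector is feasible in (3.1). Since $1-Y_iZ_i'\tilde\beta=Y_i\tilde g(T_i)$ on $I$, the two terms equal to $\langle g_t,\tilde g\rangle_n$ in the dual objective cancel. Therefore
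$$
J(\tilde\beta+\Delta)\ge J(\tilde\beta)-G(\tilde\beta)'\Delta-\sum_kt_k\bar Z_k'\Delta-C\sum_kt_k^2 .
$$
Optimizing each $t_k$ gives
$$
J(\tilde\beta+\Delta)-J(\tilde\beta)+G(\tilde\beta)'\Delta\ge cH(\Delta),\qquad
H(\Delta)=\sum_k\min\big\{|\bar Z_k'\Delta|,|\bar Z_k'\Delta|^2\big\}. \tag{3.10}
$$

**Step 3: restricted curvature.** Condition on $(T_i,Y_i,V_i)_{i\le n}$ from now on. Write
$$
\Delta=b\beta_0+u,\qquad b=\theta'\Delta,\qquad R^2=b^2+\|u\|_2^2 .
$$
Then $\theta'u=0$ and $\bar Z_k'\Delta=b\bar V_k+u'\bar\xi_k+u'\bar m_k$. The $\bar\xi_k$ are independent and satisfy the two inequalities of Assumption C.

Let $\psi(x)=\min(|x|,1)$, and suppose first that $R=1$. The variable $U=b\bar V_k+u'\bar\xi_k$ has $\mathbb EU^2\ge c$ and $\mathbb EU^4\le C(\mathbb EU^2)^2$. The Paley–Zygmund inequality gives $\mathbb E\psi(U)\ge c$.

Since $\sum_k\bar V_k^2\le\sum_iV_i^2\le Cn$, symmetrization and contraction give
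$$
\mathbb E\sup_{R=1,\ \|u\|_1\le4\sqrt s}\Big|\sum_k\big\{\psi(b\bar V_k+u'\bar\xi_k)-\mathbb E\psi(b\bar V_k+u'\bar\xi_k)\big\}\Big|\le C\sqrt{ns\log p}.
$$
Also, (3.9) gives $\sum_k|u'\bar m_k|\le C\sqrt n\,\|u\|_1$.

In case (i), $s\log p/n$ is small because $\delta_n\ge n^{-1/2}$. So it is likely that $\sum_k\psi(\bar Z_k'\Delta)\ge cn$ uniformly over this set, and hence $\sum_k\psi(\bar Z_k'\Delta)^2\ge cn$. Now $\min(R|x|,R^2x^2)\ge\min(R,R^2)\psi(x)^2$. Rescaling gives
$$
H(\Delta)\ge cn\min(R,R^2)\qquad\text{whenever }\|u\|_1\le4\sqrt s\,R. \tag{3.11}
$$
In case (ii), drop the restriction on $\|u\|_1$. Both error terms are then at most $C\sqrt{np}$, so the inequality in (3.11) holds for every $\Delta$.

**Step 4: conclusion.** Put $\Xi=\sum_i\tilde\alpha_iY_i\{m(T_i)+\xi_i\}$. By (3.7), $G(\tilde\beta)'\Delta=b\pi+\Xi'u$.

The $j$th coordinate of the part of $\Xi$ involving $m$ is $\langle\tilde g,m_j\rangle_n$, which is at most $C\sqrt n$ in absolute value. The remaining part is sub-Gaussian with scale $C\|\tilde\alpha\|_2$. By (3.8), it is likely that
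$$
\|\Xi\|_\infty\le Cn\delta_n\sqrt{\log p},\qquad \|\Xi\|_2\le Cn\delta_n\sqrt p .
$$

Take $\Delta=\hat\beta-\tilde\beta$. Then $\|\hat\beta\|_1-\|\tilde\beta\|_1\ge b\|\beta_0\|_1-\|u_S\|_1+\|u_{S^c}\|_1$. The optimality of $\hat\beta$ and (3.10) yield
$$
cH(\Delta)+n\lambda\|u_{S^c}\|_1\le\Xi'u+n\lambda\|u_S\|_1 .
$$

In case (i), $\|\Xi\|_\infty\le n\lambda/2$, and the usual Lasso argument applies. We get $\|u_{S^c}\|_1\le3\|u_S\|_1$, so (3.11) gives $\min(R,R^2)\le C\lambda\sqrt s\,R$. As $\lambda\sqrt s$ is small, $R\le C\lambda\sqrt s$. In case (ii), the bound on $\|\Xi\|_2$ gives $R\le C\sqrt p\,\delta_n$ in the same way.

Finally, $\|\Delta\|_2\le2R$ and $\operatorname{err}(\hat\beta)\le2\|\Delta\|_2/\tilde b$. $\square$

### 3.2 The moments of the dual coefficients

We first record a stability inequality. It is in the spirit of the leave-one-out bounds of Vapnik and Chapelle (2000).

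**Lemma 4.** *Let $(b,g,\alpha)$ and $(b^+,g^+,\alpha^+)$ solve the oracle problem for samples $D\subset D^+$, with the same norm and the same $\Lambda,\pi,B$. Put $v_i=(1-Y_i\{bV_i+g(T_i)\})_+$. Then*
$$
\|g^+-g\|_n^2\le\sum_{i\in D^+\setminus D}\alpha_i^+v_i .
$$

**Proof.** Set $\alpha_i=0$ outside $D$, and let $f,f^+$ be the two fitted functions. The sums $\sum\alpha_iY_iV_i$ and $\sum\alpha_i^+Y_iV_i$ are subgradients, at $b$ and $b^+$, of the convex function $\pi|\cdot|$ restricted to $[-B,B]$. Monotonicity of subgradients gives
$$
\|g^+-g\|_n^2\le\sum_i(\alpha_i^+-\alpha_i)\{Y_if^+(X_i)-Y_if(X_i)\}.
$$
Each term with $i\in D$ is nonpositive, because a larger margin cannot carry a larger coefficient. Each other term is at most $\alpha_i^+v_i$, because $\alpha_i^+>0$ forces $Y_if^+(X_i)\le1$. $\square$

**Proof for Lemma 3.** We drop the tildes. Let $\Phi(x)=\min(x^q,\Lambda x)$ for $x\ge0$. This function is increasing, and
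$$
\Phi(tx)\le\max(t,t^2)\Phi(x),\qquad \Phi(x+y)\le4\Phi(x)+4\Phi(y).
$$
If $\Lambda\ge1$, then also $\min(\Lambda,x)^q\le\Phi(x)$. Define
$$
A_n=\sup_{\Lambda>0,\ \pi\ge0}\frac1n\mathbb E\sum_i\alpha_i^q,\qquad
U_n=\sup_{\Lambda\ge1,\ \pi\ge0}\mathbb E\int\Phi(|g(t)|)\,dt,\qquad
M_n=1+\max_{m\le n}U_m,
$$
with $U_0=0$. By (3.5) and $\sup|g|\le C\|g\|_K$, we have the crude bound
$$
M_n\le Cn^{1+2\nu/d}. \tag{3.12}
$$

We will compare different sample sizes. Rewriting a given problem with $\|\cdot\|_m$ in place of $\|\cdot\|_n$ multiplies $\Lambda$, $\pi$ and $\alpha$ by $(n/m)^{2\nu/d}$. It leaves $(b,g)$ unchanged.

*Deleting a cluster.* We claim that
$$
A_n\le CM_n. \tag{3.13}
$$
If $\Lambda<1$, all coefficients are at most one, so assume $\Lambda\ge1$.

Let $\Gamma$ be a connected component of the neighbour graph, with $\#\Gamma$ elements, and let $w_\Gamma=\max_{i\in\Gamma}w_i$. For $i\in\Gamma$, compute $v_i$ from the solution with $\Gamma$ deleted. Lemmas 2(b) and 4 give
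$$
\sum_{i\in\Gamma}\alpha_i^2/w_i\le C\sum_{i\in\Gamma}\alpha_iv_i,\qquad\text{so}\qquad
\|\alpha_\Gamma\|_2\le Cw_\Gamma\|v_\Gamma\|_2 .
$$
Together with $\alpha_i\le\Lambda$, this gives
$$
\sum_{i\in\Gamma}\alpha_i^q\le C(\#\Gamma)^2\,w_\Gamma^q\sum_{i\in\Gamma}\Phi(v_i).
$$

By exchangeability, it remains to bound $\mathbb E[(\#\Gamma)^2w_\Gamma^q\Phi(v_1)]$ for the component of observation 1. There are $\binom{n-1}{k-1}$ possible components of size $k$. Consider $\Gamma=\{1,\dots,k\}$, and discard the requirement that it has no outside neighbours.

Some spanning tree of $\Gamma$ contains all the edges at a vertex of maximal weight. Since $W\ge1$ on edges, $w_\Gamma^q$ is at most the product of $W^q$ over the edges of that tree. There are $k^{k-2}$ trees on $k$ labelled vertices.

For each tree, fix $T_1$ and integrate out the other locations, starting from the leaves. Because $2\bar\nu q<d$, each edge contributes at most
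$$
2C_0\int_{|x|<\eta h}W(x)^q\,dx\le C_2\eta^d/n,
$$
with $C_2$ independent of $\eta$.

The solution without $\Gamma$ is independent of the observations in $\Gamma$. Its rescaled $\Lambda$ is at least the original one. Also $v_1\le1+B|V_1|+|g_{-\Gamma}(T_1)|$, so $\mathbb E\Phi(v_1)\le CM_n$. Altogether,
$$
\frac1n\mathbb E\sum_i\alpha_i^q\le CM_n\sum_{k\ge1}\frac{k^k}{(k-1)!}(C_2\eta^d)^{k-1}.
$$
We fix $\eta$ so that $eC_2\eta^d\le1/2$. The series converges, which proves (3.13).

*Decomposing by scale.* Let $\Lambda\ge1$ and let $L$ be a large constant. Write $C_L$ for constants that may depend on $L$. The other constants do not. By (3.12), we may assume $2Lh<1$.

Let $\ell_0h$ be the dyadic length with $L\le\ell_0<2L$. For each $t$, let $Q(t)$ be the smallest good cube that contains $t$ and has side in $[\ell_0h,1)$. If there is none, take the whole unit cube. For that cube only, redefine $e_Q(g)=\sup|g|$ and $\zeta_Q=0$. Lemma 1(a) remains valid, and (3.4) gives
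$$
|g(t)|\le3e_{Q(t)}(g)+3\zeta_{Q(t)} .
$$

A good cube with $\zeta_Q>x$ contains at least $c_0n|Q|$ observations with slack above $x$. The maximal cubes of this kind are disjoint. Hence
$$
|\{t:\zeta_{Q(t)}>x\}|\le\#\{i:\zeta_i>x\}/(c_0n).
$$
Integrating over $x$, and using $\Phi(x)\le\Lambda x$ and (3.5), we get $\mathbb E\int\Phi(\zeta_{Q(t)})\,dt\le C$.

For a grid of side $\ell h$ with $\ell\ge1$, Lemma 1(a) and (3.5) give
$$
\mathbb E\sum_Q|Q|\,e_Q(g)^q\le1+\mathbb E\sum_Q|Q|\,e_Q(g)^2\le C\ell^{2\sigma}. \tag{3.14}
$$
If $Q(t)$ has side larger than $\ell_0h$, one of its dyadic children is bad. Therefore
$$
\mathbb E\int\Phi(|g|)\le C_L+C\sum_{\ell=2\ell_0,4\ell_0,\dots}\ \sum_{Q\text{ of side }\ell h}|Q|\,
\mathbb E\big[\Phi(e_Q(g))\,\mathbf 1\{Q\text{ has a bad child}\}\big]. \tag{3.15}
$$

*Inserting observations.* Fix $Q$ of side $\ell h$. The event in (3.15) is a union of boundedly many events $E$ of the following form: a given cell of a child of $Q$ contains fewer than $c_0(\ell/2)^d$ observations. Fix this cell, and let $P_0$ be its probability. Then $nP_0\ge4c_0(\ell/2)^d$.

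Put $j=\lfloor c_0(\ell/2)^d\rfloor$, so that $1\le j\le n$. Form $D^+$ by adding $j$ independent observations drawn from the distribution conditioned on this cell.

Let $D_{n+j}$ be an ordinary sample of size $n+j$. On unordered samples with $r+j$ observations in the cell, the law of $D^+$ has density
$$
P_0^{-j}\binom{r+j}{j}\Big/\binom{n+j}{j}\le\Big(\frac{r+j}{nP_0}\Big)^j
$$
with respect to that of $D_{n+j}$. On $E$ we have $r+j\le nP_0/2$. So every symmetric $F\ge0$ satisfies
$$
\mathbb E[F(D^+)\mathbf 1_E]\le2^{-j}\,\mathbb EF(D_{n+j}). \tag{3.16}
$$

Let $g^+,\alpha^+$ belong to $D^+$. Lemmas 1(a) and 4 give
$$
e_Q(g)\le e_Q(g^+)+C\ell^\nu\sqrt j\,\max_{i\text{ new}}\sqrt{\alpha_i^+v_i}.
$$
With $\epsilon_j=2^{-j/3}$, we have $\sqrt{\alpha v}\le\max(\epsilon_jv,\alpha/\epsilon_j)$. Hence
$$
\Phi(e_Q(g))\le4e_Q(g^+)^q+C\ell^{2\nu}j\Big\{\epsilon_j^{-2}\sum_{i\in D^+:\,T_i\in Q}(\alpha_i^+)^q+\epsilon_j\sum_{i\text{ new}}\Phi(v_i)\Big\}.
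$$
Multiply by $\mathbf 1_E$ and take expectations, applying (3.16) to the terms with $g^+$ and $\alpha^+$. Each new $T_i$ is independent of $g$ and has density at most $C/|Q|$ on $Q$. Hence
$$
\mathbb E\Phi(v_i)\le C+C|Q|^{-1}\mathbb E\int_Q\Phi(|g|).
$$
Now multiply by $|Q|=\ell^d/n$ and sum over the grid. Using (3.13), and the bound (3.14) for the sample of size $n+j\le2n$, we find that level $\ell$ contributes to (3.15) at most
$$
C\ell^C2^{-j/3}(1+A_{n+j}+U_n)\le C\ell^Ce^{-c\ell^d}M_{2n}.
$$

*Closing the recursion.* Summing over levels gives $M_n\le C_L+\rho_LM_{2n}$ for all $n$, where $\rho_L\to0$ as $L\to\infty$. Choose $L$ with $\rho_L\le2^{-2-2\nu/d}$, and iterate. By (3.12), the remainder $\rho_L^kM_{2^kn}$ tends to zero. Hence $M_n\le2C_L$, and (3.13) proves the lemma. $\square$

### 3.3 Proof for Theorem 2

The upper bounds follow from Theorem 1(ii). Take $q=2$ if $a>2$, and let $q\uparrow a$ otherwise.

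For the lower bounds, fix $\varepsilon$ and work on the likely events of Section 3.1. It is also likely that $\sum_iw_i\|Z_i\|_2^2\le Cn$.

Fix a unit vector $u_0$ with $\theta'u_0=0$. Given $(T_i,Y_i,V_i)_{i\le n}$, the variable $G(\tilde\beta)'u_0$ is Gaussian with variance at least $\|\tilde\alpha\|_2^2/C_0$. So $|G(\tilde\beta)'u_0|\ge c\|\tilde\alpha\|_2$ is likely.

Let $\beta^\circ$ be the Euclidean projection of $\hat\beta$ onto $\mathbb R\beta_0$. Apply (3.2) first at $\tilde\beta$ along $u_0$, and then at $\hat\beta$, where $G(\hat\beta)=0$. This gives
$$
c\|\tilde\alpha\|_2^2/n\le J(\tilde\beta)-J(\hat\beta)\le J(\beta^\circ)-J(\hat\beta)\le Cn\|\hat\beta-\beta^\circ\|_2^2 .
$$
Since $\|\hat\beta\|_2\le C$, we obtain
$$
\operatorname{err}(\hat\beta)\ge c\|\tilde\alpha\|_2/n. \tag{3.17}
$$
By (3.7), $\|\tilde\alpha\|_2\ge c\sqrt n$. This settles the case $a\ge2$.

Now let $1<a<2$ and $\tau_0=\min(\tau,1/a)$. Fix
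$$
0<\omega<\tau_0/(2\bar\nu),\qquad 0<\gamma<\bar\nu,\qquad 0<\iota<\gamma\omega/2,
$$
and put $\rho=n^{-\omega}$. Since $\omega<1/d$, we have $n\rho^d\to\infty$.

Take three grids. The *small* cubes have side $\simeq\rho h$, the *medium* cubes have side $\simeq\sqrt\rho\,h$, and the *large* cubes have side $\ell h$ with $\ell\simeq\log^2n$. With probability tending to one, every large cube is good and contains at most $C\ell^d$ observations.

Call $(i,j)$ a *close pair* if $T_i,T_j$ lie in the same small cube and
$$
Y_i=1,\quad V_i\in[-2,-1],\qquad Y_j=-1,\quad V_j\in[1,2].
$$
The number of close pairs has mean $\simeq n\rho^d$ and variance at most $C(n\rho^d+n\rho^{2d})$. It is therefore at least $cn\rho^d$ with probability tending to one.

For a close pair, let $Q'\subset Q$ be its medium and large cubes. Let $g^-$ be the oracle function with the pair deleted. Call the pair *quiet* if
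$$
\sup_Q|g^-|\le n^\iota,\qquad |g^-(T_i)-g^-(T_j)|\le1 .
$$

Condition on $(i,j)$ being a close pair. The other observations form an ordinary sample of size $n-2$. It is independent of $T_i$, whose conditional density is bounded. For that sample, $Q$ is good with probability tending to one. Lemma 1(a), (3.5) and the slack bound in Section 3.2 give
$$
\mathbb Ee_Q(g^-)^2\le C\ell^{2\sigma},\qquad
\mathbb Ee_{Q'}(g^-)^2\le C\rho^\sigma,\qquad
\mathbb E[\zeta_Q\mathbf 1\{Q\text{ good}\}]\le C .
$$
By (3.4), the first condition for quietness holds with probability tending to one. So does the second, by the first inequality of Lemma 1(c) on $Q'$, because $\sqrt\rho\,n^\iota\to0$.

The expected number of close pairs that are not quiet is thus $o(n\rho^d)$. With probability tending to one, there are at least $cn\rho^d$ quiet pairs.

We claim that the large cube $Q$ of a quiet pair contains an observation $k$ with
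$$
\tilde\alpha_k\ge\rho^{-2\gamma}n^{-2\iota}. \tag{3.18}
$$
If some observation in $Q$ has positive oracle slack, its coefficient is $\Lambda=n^\tau/2$. Then (3.18) holds because $2\gamma\omega<\tau$.

Otherwise all slacks in $Q$ vanish. Since $\tilde b>0$, we have $\tilde g(T_i)-\tilde g(T_j)\ge2$. So $\varphi=\tilde g-g^-$ satisfies $\varphi(T_i)-\varphi(T_j)\ge1$. By (3.4),
$$
\sup_Q|\varphi|\le3e_Q(\tilde g)+n^\iota\le3e_Q(\varphi)+4n^\iota\le C\ell^\nu\|\varphi\|_n+4n^\iota .
$$
The second inequality of Lemma 1(c) now gives $1\le C\rho^\gamma(n^\iota+\ell^\nu\|\varphi\|_n)$. Since $\rho^\gamma n^\iota\to0$, this and Lemma 4 yield
$$
c\,\ell^{-2\nu}\rho^{-2\gamma}\le\|\varphi\|_n^2\le(\tilde\alpha_i+\tilde\alpha_j)(1+2B+n^\iota).
$$
This proves (3.18) for large $n$.

Each large cube contains at most $C\ell^{2d}$ pairs. Consequently
$$
\|\tilde\alpha\|_2^2\ge c\,\ell^{-2d}\,n^{1+\omega(4\gamma-d)-4\iota}.
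$$
As $\omega\uparrow\tau_0/(2\bar\nu)$, $\gamma\uparrow\bar\nu$ and $\iota\downarrow0$, the exponent tends to $1+(2-a)\tau_0$. Since $\varepsilon$ was arbitrary, (3.17) completes the proof. $\square$

### 3.4 Local properties of the kernel space

**Proof for Lemma 1.** Let $|g|_{\sigma,Q}$ be the top-order Sobolev seminorm on $Q$, in Slobodeckij form when $\sigma$ is not an integer. The Bramble–Hilbert lemma states that, on the unit cube,
$$
\inf_{P\in\mathcal P}\|g-P\|_{H^\sigma}\le C|g|_\sigma .
$$
See Dupont and Scott (1980) for fractional orders. Sobolev embedding and scaling give $e_Q(g)\le C(\ell h)^\nu|g|_{\sigma,Q}$. Since $\sum_Q|g|_{\sigma,Q}^2\le C\|g\|_K^2$, part (a) follows.

All norms on $\mathcal P$ are equivalent, so $\sup_Q|\nabla P|\le C(\ell h)^{-1}\sup_Q|P|$. For large $k_0$, every $P\in\mathcal P$ therefore oscillates by at most $\frac12\sup_Q|P|$ on each subcube. Under the hypothesis of (b), the best approximation $P$ of $g$ then satisfies $\sup_Q|P|\le2(z+e_Q(g))$. This proves (b).

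The same gradient bound, with $\sup_Q|P|\le2\sup_Q|g|$, gives the first inequality in (c). The second is the rescaled embedding $\|g\|_{C^{0,\gamma}}\le C(\|g\|_{L_2}+|g|_\sigma)$. $\square$

**Proof for Lemma 2.** Rescale space so that $\eta h=1$, and work in $H^\sigma(\mathbb R^d)$. This space is an algebra because $\sigma>d/2$. Let $\chi$ be smooth and supported in the open unit ball, with $\chi(0)=1$. For $0<|z|<1$, put
$$
\phi_z(x)=\begin{cases}\chi(x/|z|),&\nu\le1,\\ \chi(x)\,(1-x'z/|z|^2),&\nu>1.\end{cases}
$$
The first choice is the narrow bump used by Rakhlin and Zhai (2019). The second is cheaper for smooth kernels, and it is the reason that $\min(\nu,1)$ appears. In both cases $\phi_z(0)=1$, $\phi_z(z)=0$ and $\|\phi_z\|_{H^\sigma}^2\le C|z|^{-2\bar\nu}$.

The function
$$
\psi_i(t)=\chi(t-T_i)\prod_{j\sim i}\phi_{T_j-T_i}(t-T_i)
$$
equals one at $T_i$ and vanishes at all other sample points. Let $d_i$ be the number of neighbours of $i$. By the algebra property and $1+d_i\le2^{d_i}$, a large enough $C_1$ gives $(1+d_i)\|\psi_i\|_{H^\sigma}^2\le Cw_i$.

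Group the points by the cubes of a fixed lattice, with cube diameter less than one. The group of $i$ has at most $1+d_i$ members. Let $F_l$ be the sum of $y_i\psi_i$ over group $l$. Then
$$
\Big\|\sum_lF_l\Big\|_{H^\sigma}^2\le C\sum_l\|F_l\|_{H^\sigma}^2\le C\sum_iw_iy_i^2 .
$$
For the first inequality, write $F_l=\chi_lF_l$, where the $\chi_l$ are lattice translates of one smooth cutoff. The map $(F_l)\mapsto\sum_l\chi_lF_l$ is bounded from $\ell_2(H^k)$ to $H^k$ for integer $k$, by bounded overlap. Interpolation extends this to order $\sigma$. Scaling back costs at most the factor $(\eta h)^{-2\nu}$, which proves (a).

For (b), apply (a) with $y_i=x_i/w_i$, and use $\sum_ix_iy_i\le\|g\|_n\|\sum_ix_iK_i\|_n$.

For (c), condition on $T_i$. The factors of $w_i^q$ are independent, and $\int_{|x|<\eta h}W^q\le C/n$. Hence $\mathbb Ew_i^q\le(1+C/n)^{n-1}\le e^C$. $\square$

## 4 Discussion and Future Work

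Under the conditions of Section 2, the linear part of the SVM remains informative after the nonlinear part has memorized the labels. It keeps the sparse parametric rate when $d>4\min(\nu,1)$. Below that threshold, Theorem 2 gives the exact polynomial price of making $\mu_n$ smaller than the $n$th kernel eigenvalue. These results concern the direction of $\hat\beta$, and they do not assert that $\hat f$ predicts well.

Several cases remain open. We have not treated $d\le2\min(\nu,1)$, where the weights $w_i$ have infinite mean. Nor have we treated penalties between $cn^{-1-2\nu/d}$ and the usual choice. For $1<a\le2$, we do not know whether the dependence on $s$ and $p$ in Theorem 1 is sharp. Finally, the tails of the dual coefficients suggest that the hard-margin direction has a Gaussian limit for $a>2$ and a stable limit of index $a$ for $1<a<2$. We have not proved either limit.
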